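\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbbm{1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Noise and Stackelberg-Nash null controllability]{Multiplicative noise can replace the geometric conditions in Stackelberg-Nash null controllability}
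\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear stochastic parabolic equation with zeroth-order multiplicative noise. It is controlled by a localized leader in the drift, a leader acting on the whole domain in the diffusion, and finitely many followers whose targets decay at the final time. Oukdach, Boulite, Elgrou and Maniar obtained Stackelberg-Nash null controllability for two heavily penalized followers who observe one common region meeting the region of the first leader. We remove these restrictions when the noise coefficient is nonnegative and bounded away from zero near the observation regions, and the coefficients are deterministic or adapted with a positive delay. The followers may then have any positive cost parameters and may act on, and observe, measurable sets in any position. Exponential martingales turn the noise into a small complex damping of the followers' adjoint states, and the three-circles theorem carries the resulting information to a large damping, where a Carleman estimate applies. For general bounded adapted coefficients, we obtain the same conclusion under a rank condition on the observation regions.
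\end{abstract}
\maketitle

\section{Introduction and the main result}

Fix $T>0$ and a bounded connected open set $G\subset\mathbb{R}^N$, $N\geq1$, with smooth boundary $\Gamma$. Let $\cO\subset G$ be open and nonempty, and let $\cO_i$ and $\cO_{i,d}$, $1\le i\le m$, be measurable subsets of $G$. We write
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times\cO.$$

We work on a complete probability space $(\Omega,\cF,\mathbb{P})$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\cF_t\}$. As usual, a subscript $\cF$ indicates a space of adapted processes, and a subscript $\cF_t$ a space of $\cF_t$-measurable random variables. The norm of $L^2(G)$, or of a power of this space, is denoted by $|\cdot|_2$, and $\|X\|=(\E|X|_2^2)^{1/2}$. Put
\begin{gather*}
\cH_i=L^2_\cF(0,T;L^2(\cO_i)),\qquad \cH_{i,d}=L^2_\cF(0,T;L^2(\cO_{i,d})),\\
\cU=L^2_\cF(0,T;L^2(\cO))\times L^2_\cF(0,T;L^2(G)),\qquad \cH=\cH_1\times\dots\times\cH_m.
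\end{gather*}
The state equation is
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=\Big[a_1y+B\cdot\nabla y+u_1\one_{\cO}+\displaystyle\sum_{i=1}^m v_i\one_{\cO_i}\Big]dt+[a_2y+u_2]\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
with $a_1,a_2\in L^\infty_\cF(0,T;L^\infty(G))$, $B\in L^\infty_\cF(0,T;L^\infty(G;\mathbb{R}^N))$ and $y_0\in L^2_{\cF_0}(\Omega;L^2(G))$. The pair $u=(u_1,u_2)\in\cU$ represents the leaders, and $v=(v_1,\dots,v_m)\in\cH$ the followers. Equation \eqref{state} has exactly one weak solution in
$$\mathcal{V}=L^2_\cF(\Omega;C([0,T];L^2(G)))\cap L^2_\cF(0,T;H^1_0(G)).$$
See \cite{LZ} for this fact, for its counterpart for backward equations, and for the energy estimates and It\^o formulas used below.

Given targets $y_{i,d}\in\cH_{i,d}$ and constants $\alpha_i,\beta_i>0$, the costs of the followers and of the leaders are
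$$J_i(u;v)=\frac{\alpha_i}{2}|y-y_{i,d}|^2_{\cH_{i,d}}+\frac{\beta_i}{2}|v_i|^2_{\cH_i},\qquad J(u)=\frac12|u|_\cU^2.$$
We call $v^\star\in\cH$ a \emph{Nash equilibrium associated with $u$} if, for each $i$, the control $v_i^\star$ minimizes $J_i$ when $u$ and the $v_j^\star$, $j\ne i$, are kept fixed. The Stackelberg-Nash null controllability problem asks for leaders $u$ and an associated Nash equilibrium such that
\begin{equation}\label{null}
y(T,\cdot)=0\ \text{ in }G,\quad\mathbb{P}\text{-a.s.}
\end{equation}

Oukdach, Boulite, Elgrou and Maniar \cite[Theorem 1.1]{OBEM} solve this problem, for targets that decay at $t=T$, under the assumptions
\begin{equation}\label{old}
m=2,\qquad \cO_{1,d}=\cO_{2,d},\qquad \cO_{1,d}\cap\cO\neq\emptyset,\qquad \beta_1,\beta_2\ \text{large}.
\end{equation}
They ask whether the conditions on the sets can be weakened \cite[Remark 1.2]{OBEM}. We show that all four conditions in \eqref{old} can be dropped if the following hypothesis holds with $T_0=0$.

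\begin{enumerate}
\item[\textbf{(H1)}] There are $T_0\in[0,T)$, $\delta>0$, $K\ge1$ and an open set $\cN\subset\mathbb{R}^N$ containing every $\overline{\cO_{i,d}}$ such that:
\begin{enumerate}[(i)]
\item on $(T_0,T)$ one has $a_2=\sigma b$, where $\sigma$ is a real adapted process independent of $x$ and
$$K^{-1}\le|\sigma|\le K,\qquad K^{-1}\one_{\cN}\le b\le K;$$
\item for each $t\in[T_0,T)$, the restrictions of $a_1$, $B$ and $b$ to $\Omega\times(t,\min\{t+\delta,T\})\times G$ are measurable for the product of $\cF_t$ and the Borel $\sigma$-field.
\end{enumerate}
\end{enumerate}

Condition (ii) says that $a_1$, $B$ and $b$ react to the noise with a delay $\delta$, which may be arbitrarily small. It is automatic for deterministic coefficients. For example, if $a_1$ and $B$ are deterministic and $a_2$ is a nonzero constant, however small, then (H1) holds with $T_0=0$ for every choice of the sets.

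For coefficients that do not satisfy (H1), we use a rank condition on the vector function $\mathbf{c}=(\one_{\cO_{1,d}},\dots,\one_{\cO_{m,d}})$.

\begin{enumerate}
\item[\textbf{(H2)}] There are nonempty open subsets $U_1,\dots,U_n$ of one connected component of $\cO$ such that $\mathbf{c}$ equals a constant vector $c^j$ on $U_j$, and $\mathbf{c}(x)\in\operatorname{span}\{c^1,\dots,c^n\}$ for almost every $x\in G$.
\end{enumerate}

Set $\Theta=\sum_{i=1}^m\alpha_i/\beta_i$. Below, $c_0>0$ is the constant of Lemma \ref{energy}. It depends only on $T$ and on the bounds of $a_1$, $a_2$ and $B$.

\begin{thm}\label{main}
Let $m\ge1$ and $\alpha_i,\beta_i>0$. Suppose that one of the following holds:
\begin{enumerate}[\upshape(a)]
\item {\upshape(H1)} with $T_0=0$;
\item {\upshape(H1)} with some $T_0\in(0,T)$, together with $T_0\Theta\le c_0$;
\item {\upshape(H2)}.
\end{enumerate}
Then there are constants $C_*,C>0$ with the following property. Define
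\begin{equation}\label{rho}
\rho(t)=\begin{cases}
\exp\Big(\dfrac{C_*}{T-t}\log^2\Big(e+\dfrac1{T-t}\Big)\Big)&\text{in cases {\upshape(a)} and {\upshape(b)}},\\[2mm]
\exp\Big(\dfrac{C_*}{T-t}\Big)&\text{in case {\upshape(c)}}.
\end{cases}
\end{equation}
For every $y_0\in L^2_{\cF_0}(\Omega;L^2(G))$ and all targets with $\rho\,y_{i,d}\in\cH_{i,d}$, there exist $\widehat u\in\cU$ and an associated Nash equilibrium $v^\star\in\cH$ such that the solution of \eqref{state} satisfies \eqref{null} and
\begin{equation}\label{cost}
|\widehat u|_\cU^2+|v^\star|_\cH^2\le C\Big[\|y_0\|^2+\sum_{i=1}^m|\rho\,y_{i,d}|^2_{\cH_{i,d}}\Big].
\end{equation}
If, in addition, $\Theta$ is small enough or the sets $\cO_{i,d}$ coincide, then every $u\in\cU$ has exactly one Nash equilibrium, and $\widehat u$ can be taken to be the unique minimizer of $J$ among the leaders that achieve \eqref{null}.
\end{thm}

\begin{rmk}\label{scope}
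\begin{enumerate}[1.]
\item Cases (a) and (b) are the main contribution. They impose no relation between $\cO$, $\cO_i$ and $\cO_{i,d}$. The observation regions may differ from one another, lie far from $\cO$, surround it, and overlap the sets $\cO_i$. By (b), for large $\beta_i$ it suffices that the coefficients satisfy (i) and (ii) on an arbitrarily short final interval.
\item Assumption \eqref{old} implies (H2) with $n=1$. Hypothesis (H2) also holds if $m=2$, $\cO$ is connected, the $\cO_{i,d}$ are open, and both $\cO_{2,d}\cap\cO$ and $(\cO_{1,d}\cap\cO)\setminus\overline{\cO_{2,d}}$ are nonempty. One takes $c^1=(1,0)$, and $c^2=(1,1)$ or $c^2=(0,1)$.
\item For equation \eqref{state}, Theorem \ref{main} therefore contains \cite[Theorem 1.1]{OBEM}. The statement in \cite{OBEM} also allows a term $B_2\cdot\nabla y$ in the diffusion, which we do not treat; see Section \ref{s5}.
\end{enumerate}
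\end{rmk}

Hierarchical control of partial differential equations goes back to Lions \cite{Li}, and its combination with Nash equilibria to D\'iaz and Lions \cite{DL}. For deterministic parabolic equations, exact controllability to trajectories was proved in \cite{AFS} for a common observation region meeting $\cO$, and in \cite{AFGS} for two regions meeting $\cO$ in different sets. For stochastic equations, the use of two controls comes from \cite{TZ}. After \cite{OBEM}, Elgrou and Oukdach treated coupled systems with $m$ followers sharing one observation region \cite{EO1}, and developed an abstract duality theory for large $\beta_i$ \cite{EO2}. The Carleman arguments in this line of work recover the followers' adjoint states from the leader's adjoint equation on $\cO\cap\cO_{i,d}$. This step is unavailable when the intersection is empty.

Two recent papers on other control problems are related to our approach. Fadili \cite{Fa} shows that couplings through the martingale term enter the Kalman condition for backward stochastic systems. L\"u and Wang \cite{LW} use conditional expectations to transfer deterministic controllability to stochastic equations. We know of no earlier work in which noise is used to remove a geometric condition from a hierarchical control problem.

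Under (H1), the proof runs as follows. We multiply the adjoint system by a complex exponential martingale and take conditional expectations. This gives, for every $|\kappa|\le1$, a deterministic system in which the followers' adjoint states carry a damping $\kappa b$. All these systems have the same initial data, and the error terms are observed through $u_2$. On a time interval of length $h$, a damping of size $h^{-2}$ makes the coupling harmless in a Carleman estimate. We reach that size from the unit disc by analytic continuation, with a total cost $e^{C|\log h|/h}$. This cost is small enough for a telescoping argument in the manner of Lebeau and Robbiano \cite{LR} and Miller \cite{Mi}. Case (c) is more classical: it combines the local estimate of \cite{OBEM} with the idea, due to \cite{AFGS}, of using several Carleman weights that agree outside $\cO$.

Section \ref{s2} treats the Nash equilibrium and introduces the adjoint system. The weighted estimates are proved in Section \ref{s3}, and Theorem \ref{main} in Section \ref{s4}. Section \ref{s5} lists some questions left open.

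\section{Nash equilibrium}\label{s2}

\subsection{Existence and uniqueness}
For $w\in\cH_i$, let $L_iw$ be the solution of \eqref{state} with $v_i=w$ and with $y_0$, $u$ and the other followers equal to zero. The operator $L_i:\cH_i\to L^2_\cF(0,T;L^2(G))$ is bounded. Since $J_i$ is a convex quadratic function of $v_i$, a vector $v$ is a Nash equilibrium associated with $u$ if and only if
\begin{equation}\label{nash}
\alpha_i\langle y-y_{i,d},L_iw_i\rangle_{\cH_{i,d}}+\beta_i\langle v_i,w_i\rangle_{\cH_i}=0\qquad\text{for all }w_i\in\cH_i,\quad 1\le i\le m.
\end{equation}
The next statement follows from the Lax-Milgram argument of \cite[Proposition 2.1]{OBEM}.

\begin{prop}\label{unique}
Suppose that $\Theta$ is small enough or that the $\cO_{i,d}$ coincide. Then each $u\in\cU$ has exactly one Nash equilibrium, and it is a bounded linear function of $(u,y_0,y_{1,d},\dots,y_{m,d})$.
\end{prop}

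\begin{proof}
Let $y^0$ be the solution of \eqref{state} with $v=0$. Condition \eqref{nash} reads
$$(\mathbf{M}v)_i:=\frac{\beta_i}{\alpha_i}v_i+L_i^*\Big(\one_{\cO_{i,d}}\sum_jL_jv_j\Big)=L_i^*\big(\one_{\cO_{i,d}}(y_{i,d}-y^0)\big),\qquad1\le i\le m.$$
We have $\langle\mathbf{M}v,v\rangle_\cH\ge(\Theta^{-1}-C)|v|_\cH^2$, with $C$ independent of the $\alpha_i$ and $\beta_i$. If the $\cO_{i,d}$ coincide, then
$$\langle\mathbf{M}v,v\rangle_\cH\ge\Theta^{-1}|v|_\cH^2+\Big|\sum_jL_jv_j\Big|^2_{\cH_{1,d}}.$$
In both situations $\mathbf{M}$ is coercive, hence invertible.
\end{proof}

\subsection{Characterization and the adjoint system}
For general cost parameters we do not know that $\mathbf{M}$ is invertible. We therefore treat \eqref{null} and \eqref{nash} as simultaneous constraints on $(u,v)$.

Given $\phi_T\in L^2_{\cF_T}(\Omega;L^2(G))$ and $w\in\cH$, put $\widetilde\psi^i=\beta_i^{-1}L_iw_i$, and let $(\phi,\Phi)$ solve
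\begin{equation}\label{cascade}
\begin{cases}
d\phi+\Delta\phi\,dt=\Big[-a_1\phi-a_2\Phi+\nabla\cdot(\phi B)+\displaystyle\sum_i\alpha_i\one_{\cO_{i,d}}\widetilde\psi^i\Big]dt+\Phi\,dW(t)&\text{in }Q,\\
\phi=0\ \text{ on }\Sigma,\qquad\phi(T)=\phi_T\ \text{ in }G.
\end{cases}
\end{equation}

\begin{lm}\label{charac}
A pair $(u,v)\in\cU\times\cH$ satisfies \eqref{null} and \eqref{nash} if and only if, for all $(\phi_T,w)$,
\begin{equation}\label{dual}
\big\langle u,(\phi|_{\cO},\Phi)\big\rangle_\cU+\sum_i\langle v_i,\phi-w_i\rangle_{\cH_i}
+\E\langle y_0,\phi(0)\rangle_{L^2(G)}+\sum_i\alpha_i\langle y_{i,d},\widetilde\psi^i\rangle_{\cH_{i,d}}=0.
\end{equation}
\end{lm}

\begin{proof}
By It\^o's formula for $\langle y,\phi\rangle_{L^2(G)}$, the left-hand side of \eqref{dual} equals
$$\E\langle y(T),\phi_T\rangle_{L^2(G)}-\sum_i\Big[\alpha_i\langle y-y_{i,d},\widetilde\psi^i\rangle_{\cH_{i,d}}+\langle v_i,w_i\rangle_{\cH_i}\Big].$$
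Since $\phi_T,w_1,\dots,w_m$ vary independently, the claim follows.
\end{proof}

This leads us to the following adjoint system, with a source $g\in L^2_\cF(0,T;L^2(G))$:
\begin{equation}\label{adj}
\begin{cases}
d\phi+\Delta\phi\,dt=\Big[-a_1\phi-a_2\Phi+\nabla\cdot(\phi B)+\displaystyle\sum_i\alpha_i\one_{\cO_{i,d}}\psi^i+g\Big]dt+\Phi\,dW(t)&\text{in }Q,\\
d\psi^i-\Delta\psi^i\,dt=\big[a_1\psi^i+B\cdot\nabla\psi^i+\beta_i^{-1}\one_{\cO_i}\phi\big]dt+a_2\psi^i\,dW(t)&\text{in }Q,\\
\phi=\psi^i=0\ \text{ on }\Sigma,\qquad\psi^i(0)=0\ \text{ in }G,\qquad1\le i\le m.
\end{cases}
\end{equation}
A solution is any family with $\phi,\psi^i\in\mathcal V$ and $\Phi\in L^2_\cF(0,T;L^2(G))$ that satisfies \eqref{adj}. Well-posedness of \eqref{adj} is never needed. For a solution we write $\psi=(\psi^1,\dots,\psi^m)$ and
$$\cE^2=\E\int_{Q_0}\phi^2\,dx\,dt+\E\int_Q(\Phi^2+g^2)\,dx\,dt,\qquad V(t)=\sup_{0\le s\le t}\|\phi(s)\|<\infty.$$

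\begin{lm}\label{energy}
There are $C_0,c_0>0$, depending only on $T$ and on the bounds of the coefficients, such that every solution of \eqref{adj} satisfies, for $t\in[0,T]$,
\begin{gather}
\|\psi^i(t)\|\le\frac{C_0}{\beta_i}\Big(\int_0^t\|\phi(s)\|^2ds\Big)^{1/2},\label{en1}\\
V(t)\le2C_0\big(\|\phi(t)\|+\cE\big)\qquad\text{if }t\,\Theta\le c_0.\label{en2}
\end{gather}
\end{lm}

\begin{proof}
Inequality \eqref{en1} is the forward energy estimate. The backward energy estimate on $(0,t)$, combined with \eqref{en1}, gives
$$V(t)\le C_0\Big[\|\phi(t)\|+\cE+\sum_i\alpha_i\Big(\int_0^t\|\psi^i\|^2ds\Big)^{1/2}\Big]\le C_0\big(\|\phi(t)\|+\cE\big)+C_0^2\,t\,\Theta\,V(t).$$
Take $c_0=1/(2C_0^2)$.
\end{proof}

\section{Carleman estimates for the coupled system}\label{s3}

\subsection{A deterministic system with damping}\label{s31}
In this subsection and the next, the unknowns are deterministic and complex valued. Let $0<\tau\le1$, and let $a$, $B$, $b$ be real measurable coefficients on $Q^\tau=(0,\tau)\times G$ with
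\begin{equation}\label{bounds}
|a|\le K,\qquad|B|\le K,\qquad K^{-1}\one_\cN\le b\le K,
\end{equation}
where $K\ge1$ and $\cN$ is as in (H1). Put $Q_0^\tau=(0,\tau)\times\cO$. Let $A=-\Delta$ be the Dirichlet Laplacian, and equip $H^{-1}=H^{-1}(G)$ with the Hilbert norm $|f|_{-1}=|A^{-1/2}f|_2$. Define
$$X=L^2(0,\tau;H_0^1(G))\cap H^1(0,\tau;H^{-1}),\qquad \cP q=q_t+\Delta q+aq-\nabla\cdot(qB).$$
For $\kappa\in\mathbb{C}$, $q\in L^2(Q^\tau)$ and $\pi_0\in L^2(G)^m$, let $\pi^i\in X$ solve
\begin{equation}\label{pi}
\pi^i_t-\Delta\pi^i-a\pi^i-B\cdot\nabla\pi^i+\kappa b\,\pi^i=\beta_i^{-1}\one_{\cO_i}q,\qquad\pi^i(0)=\pi_0^i,
\end{equation}
and set
$$\cG_\kappa(q,\pi_0)=\sum_i\alpha_i\one_{\cO_{i,d}}\pi^i.$$
The left-hand sides in \eqref{pi} define an isomorphism from $X$ onto $L^2(0,\tau;H^{-1})\times L^2(G)$ that is affine in $\kappa$. Hence $\kappa\mapsto\cG_\kappa$ is an entire function with values in the bounded operators from $L^2(Q^\tau)\times L^2(G)^m$ to $L^2(Q^\tau)$.

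We use a small parameter $h$ subject to
\begin{equation}\label{range}
0<h\le\tau\le\tau_0,\qquad h\le h_0.
\end{equation}
The constants $\tau_0\le1$ and $h_0\le e^{-1}$ will be decreased finitely many times. They, and all the other constants in Subsections \ref{s31} and \ref{s32}, depend only on $G$, $\cO$, $\cN$, $\cO_{i,d}$, $K$, $\alpha_i$ and $\beta_i$. In particular they are uniform in $h$, in $\tau$ and in the coefficients satisfying \eqref{bounds}.

We recall the Carleman estimate of Imanuvilov and Yamamoto \cite{IY}, with the dependence on the length of the time interval given in \cite[Section 2]{DFGZ} and \cite[Lemma 2.1]{FG}. On $(0,h)$, that estimate holds when the large parameter satisfies $s\ge\sigma_0(h+h^2)$, with $\sigma_0=\sigma_0(G,\cO)$. We state it for $s=2\sigma_0h$.

\begin{lm}\label{IY}
There are a function $p\in C^2(\overline G)$, positive on $\overline G$, and a constant $C$, both depending only on $G$ and $\cO$, with the following property. Let $0<h\le\tau\le1$ and
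$$\gamma(t)=\frac{h}{t(h-t)},\qquad\theta(t,x)=e^{-\gamma(t)p(x)}.$$
If $q\in X$ and $q_t+\Delta q=F_0+\nabla\cdot F$ in $Q^h$, with $F_0$ and $F$ square integrable, then
$$\int_{Q^h}\theta^2\gamma^3|q|^2\le C\Big[\int_{Q_0^h}\theta^2\gamma^3|q|^2+\int_{Q^h}\theta^2\big(|F_0|^2+\gamma^2|F|^2\big)\Big].$$
\end{lm}

Our first step shows that a strongly damped system is observable, wherever the sets are located.

\begin{lm}\label{damped}
There is $\Lambda\ge1$ such that, for $h$ as in \eqref{range} and $\kappa_*=\Lambda h^{-2}$, all $q\in X$ and $\pi_0\in L^2(G)^m$ satisfy
\begin{equation}\label{dampedobs}
|q(0)|_2\le C\Big[e^{C/h}E_0+e^{-4/h}|q|_{L^2(Q^h)}+h|\pi_0|_2\Big].
\end{equation}
Here $E_0=|q|_{L^2(Q^h_0)}+|f|_{L^2(0,h;H^{-1})}$ and $f=\cP q-\cG_{\kappa_*}(q,\pi_0)$.
\end{lm}

\begin{proof}
\emph{Step 1.} Write $f=\nabla\cdot F_1$ with $F_1=-\nabla A^{-1}f$, so that $|F_1|_2=|f|_{-1}$. Apply Lemma \ref{IY} with $F_0=-aq+\cG_{\kappa_*}(q,\pi_0)$ and $F=qB+F_1$. Since $\gamma\ge4/h$, the terms coming from $aq$ and $qB$ are absorbed when $h_0$ is small. Since $\theta^2\gamma^3\le C$, we obtain
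\begin{equation}\label{d1}
I:=\int_{Q^h}\theta^2\gamma^3|q|^2\le CE_0^2+C\sum_i\int_0^h\!\!\int_{\cO_{i,d}}\theta^2|\pi^i|^2.
\end{equation}

\emph{Step 2.} Let $p_-$ and $p_+$ be the minimum and maximum of $p$, and let $M=(6p_++4)/p_-$. Choose $\zeta\in C_c^\infty(\cN)$ with $0\le\zeta\le1$ and $\zeta=1$ on every $\cO_{i,d}$. Define the Lipschitz functions
$$\overline\gamma=\min\{\gamma,M/h\},\qquad\ell=\zeta\,\overline\gamma p+(1-\zeta)\frac{Mp_+}{h}.$$
We have $\ell\ge\overline\gamma p$ everywhere, with equality on the sets $\cO_{i,d}$. Hence
\begin{equation}\label{d2}
\theta\le e^{-\ell}\ \text{ on }(0,h)\times\cO_{i,d},\qquad e^{-\ell}\le\theta+e^{-Mp_-/h},\qquad e^{-\ell(0,\cdot)}\le e^{-Mp_-/h}.
\end{equation}
Because $|\gamma'|\le\gamma^2$, we also have $|\ell_t|+2|\nabla\ell|^2\le CM^2h^{-2}\one_\cN$. By \eqref{bounds}, we can fix $\Lambda\ge1$, independent of $h$, such that
\begin{equation}\label{d3}
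\kappa_*b\ge|\ell_t|+2|\nabla\ell|^2\quad\text{in }Q^h.
\end{equation}
Multiply \eqref{pi}, with $\kappa=\kappa_*$, by $e^{-2\ell}\overline{\pi^i}$, integrate over $G$ and take real parts. Using
$$(2|\nabla\ell|+K)|\pi^i||\nabla\pi^i|\le|\nabla\pi^i|^2+\Big(2|\nabla\ell|^2+\frac{K^2}2\Big)|\pi^i|^2$$
and \eqref{d3}, we find
$$\frac12\frac{d}{dt}|e^{-\ell}\pi^i|_2^2\le\Big(K+\frac{K^2}{2}\Big)|e^{-\ell}\pi^i|_2^2+\beta_i^{-1}|e^{-\ell}q|_2\,|e^{-\ell}\pi^i|_2.$$
Gronwall's lemma and \eqref{d2} yield
$$\int_0^h\!\!\int_{\cO_{i,d}}\theta^2|\pi^i|^2\le C\int_{Q^h}\theta^2|q|^2+Ce^{-2Mp_-/h}\big(|q|^2_{L^2(Q^h)}+|\pi_0|_2^2\big).$$
The first term on the right is at most $Ch^3I$. For small $h_0$, inequality \eqref{d1} thus gives
$$I^{1/2}\le CE_0+Ce^{-Mp_-/h}\big(|q|_{L^2(Q^h)}+|\pi_0|_2\big).$$

\emph{Step 3.} On $(h/4,h/2)$ we have $4/h\le\gamma\le6/h$. So there is $t_1$ in this interval with $|q(t_1)|_2\le e^{6p_+/h}I^{1/2}$. By the choice of $M$,
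\begin{equation}\label{d4}
|q(t_1)|_2\le Ce^{6p_+/h}E_0+Ce^{-4/h}\big(|q|_{L^2(Q^h)}+|\pi_0|_2\big).
\end{equation}
Let $q_*=\sup_{[0,t_1]}|q|_2$. Since $\kappa_*b\ge0$, the unweighted energy estimate for \eqref{pi} gives $\sup_{[0,t_1]}|\pi^i|_2\le C(|\pi_0|_2+hq_*)$. The backward energy estimate for $q$ then gives
$$q_*\le C\Big[|q(t_1)|_2+E_0+\sum_i\int_0^{t_1}|\pi^i|_2\,dt\Big]\le C\big[|q(t_1)|_2+E_0+h|\pi_0|_2+h^2q_*\big].$$
We absorb the last term, insert \eqref{d4} and use $e^{-4/h}\le h$. This proves \eqref{dampedobs}.
\end{proof}

\subsection{Analytic continuation in the damping}\label{s32}
We next show that the coupling is a small perturbation for all $\kappa$ in a large half-plane, provided that it is measured with a weight depending only on time. Set
$$\nu(t)=\frac1{h^2}\Big(2-\frac t\tau\Big),\qquad\chi(t)=\exp\Big(-\int_0^t\nu\,ds\Big),\qquad\mathcal S=\Big\{\kappa\in\mathbb{C}:\ \Re\kappa>-\frac1{4Kh^2}\Big\}.$$
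Then
\begin{equation}\label{chi}
\chi\le1\ \text{ on }[0,\tau],\qquad\chi\ge e^{-2/h}\ \text{ on }[0,h],\qquad\chi(\tau)\le e^{-\tau/h^2}.
\end{equation}
Consider the Hilbert space $Y=L^2(0,\tau;H^{-1})\times L^2(G)\times L^2(G)\times L^2(Q_0^\tau)$ and the operator
$$\cA:X\to Y,\qquad\cA q=\big(\chi\cP q,\ q(0),\ \chi(\tau)q(\tau),\ \chi q|_{Q_0^\tau}\big).$$
The terminal value problem for $\cP$ is well posed, so $|q|_X:=|\cA q|_Y$ is a Hilbert norm equivalent to the usual norm of $X$. We use this norm from now on. In particular, $\cA^*\cA$ is the identity of $X$.

The first inequality below is a convex-weight estimate of the kind used for backward uniqueness in \cite{LP,AN}.

\begin{lm}\label{time}
Under \eqref{range}, all $q\in X$, $\pi_0\in L^2(G)^m$ and $\kappa\in\mathcal S$ satisfy
\begin{align}
|\chi q|_{L^2(Q^\tau)}&\le Ch^{-1}|q|_X,\label{t1}\\
|\chi\,\cG_\kappa(q,\pi_0)|_{L^2(Q^\tau)}&\le C\big(h^2|\chi q|_{L^2(Q^\tau)}+h|\pi_0|_2\big).\label{t2}
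\end{align}
\end{lm}

\begin{proof}
Let $w=\chi q$ and $S=\nu-A$, so that $F:=\chi(q_t+\Delta q)=w_t+Sw$. Since $\nu'=-1/(\tau h^2)$,
$$2\Re\langle w_t,Sw\rangle_{-1}=\frac{d}{dt}\big(\nu|w|_{-1}^2-|w|_2^2\big)+\frac1{\tau h^2}|w|_{-1}^2.$$
Expanding $|F|_{-1}^2$ and integrating, we get
$$\int_0^\tau\Big(|Sw|_{-1}^2+\frac{|w|_{-1}^2}{\tau h^2}\Big)dt\le\int_0^\tau|F|_{-1}^2\,dt+\frac2{h^2}|w(0)|_{-1}^2+|w(\tau)|_2^2.$$
On the other hand, as $h^2\le\tau$,
$$|w|_2^2=\nu|w|_{-1}^2-\langle Sw,w\rangle_{-1}\le\frac3{h^2}|w|_{-1}^2+\frac{h^2}4|Sw|_{-1}^2\le3\tau\Big(|Sw|_{-1}^2+\frac{|w|_{-1}^2}{\tau h^2}\Big).$$
Finally, $|F|_{-1}\le|\chi\cP q|_{-1}+C|w|_2$. Together these give
$$|w|^2_{L^2(Q^\tau)}\le C\tau|w|^2_{L^2(Q^\tau)}+Ch^{-2}|q|_X^2,$$
and \eqref{t1} follows when $\tau_0$ is small.

The function $\chi\pi^i$ solves \eqref{pi} with $\kappa b$ replaced by $\nu+\kappa b$ and $q$ replaced by $\chi q$. For $\kappa\in\mathcal S$ we have $\Re(\nu+\kappa b)\ge3/(4h^2)$. If $h_0$ is so small that $K+K^2/4\le1/(4h_0^2)$, the energy identity gives
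$$\frac12\frac d{dt}|\chi\pi^i|_2^2+\frac1{2h^2}|\chi\pi^i|_2^2\le\beta_i^{-1}|\chi q|_2\,|\chi\pi^i|_2\le\frac1{4h^2}|\chi\pi^i|_2^2+\frac{h^2}{\beta_i^2}|\chi q|_2^2.$$
Integration over $(0,\tau)$ proves \eqref{t2}.
\end{proof}

The following proposition is the central step. It says that if the same initial data generate an almost unobserved approximate solution for every small damping, then $q_0$ is small.

\begin{prop}\label{continuation}
Assume \eqref{bounds} and \eqref{range}. Let $q_0\in L^2(G)$, $\pi_0\in L^2(G)^m$ and $\varepsilon\ge0$. Suppose that, for each $\kappa$ in a dense subset of the closed unit disc, there is $q\in X$ with $q(0)=q_0$ and
\begin{equation}\label{hyp}
|\cP q-\cG_\kappa(q,\pi_0)|_{L^2(0,\tau;H^{-1})}+|q|_{L^2(Q_0^\tau)}+e^{-\tau/h^2}|q(\tau)|_2\le\varepsilon.
\end{equation}
Then
\begin{equation}\label{concl}
|q_0|_2\le e^{C|\log h|/h}\,\varepsilon+Ch|\pi_0|_2.
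\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: a holomorphic residual.} Let $D=|q_0|_2+h|\pi_0|_2$. Define $\cK_\kappa:X\to Y$ and $d_\kappa\in Y$ by
$$\cK_\kappa q=\big(\chi\cG_\kappa(q,0),0,0,0\big),\qquad d_\kappa=\big(\chi\cG_\kappa(0,\pi_0),q_0,0,0\big).$$
Both are holomorphic in $\kappa$, and for every $q\in X$,
\begin{equation}\label{res}
(\cA-\cK_\kappa)q-d_\kappa=\Big(\chi\big[\cP q-\cG_\kappa(q,\pi_0)\big],\ q(0)-q_0,\ \chi(\tau)q(\tau),\ \chi q|_{Q_0^\tau}\Big).
\end{equation}
By Lemma \ref{time}, for $\kappa\in\mathcal S$ we have $|d_\kappa|_Y\le CD$, and the norm of $\cK_\kappa$ is at most $Ch\le1/2$. Hence
$$\cB_\kappa=(\mathrm{Id}-\cA^*\cK_\kappa)^{-1}\cA^*$$
is holomorphic in $\mathcal S$, has norm at most $2$, and satisfies $\cB_\kappa(\cA-\cK_\kappa)=\mathrm{Id}$. The operator $\Pi_\kappa=(\cA-\cK_\kappa)\cB_\kappa-\mathrm{Id}$ therefore has norm at most $4$ and vanishes on the range of $\cA-\cK_\kappa$. Put
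$$q_\kappa=\cB_\kappa d_\kappa,\qquad R(\kappa)=\Pi_\kappa d_\kappa=(\cA-\cK_\kappa)q_\kappa-d_\kappa.$$
The function $R:\mathcal S\to Y$ is holomorphic, and
\begin{equation}\label{big}
|q_\kappa|_X+|R(\kappa)|_Y\le CD\qquad\text{for }\kappa\in\mathcal S.
\end{equation}
For small $h_0$, the closed unit disc lies in $\mathcal S$. If $\kappa$ and $q$ are as in \eqref{hyp}, we write $R(\kappa)=\Pi_\kappa[d_\kappa-(\cA-\cK_\kappa)q]$ and use \eqref{chi} and \eqref{res}. By continuity of $R$, we obtain
\begin{equation}\label{small}
|R(\kappa)|_Y\le4\varepsilon\qquad\text{for all }|\kappa|\le1.
\end{equation}

\emph{Step 2: three circles.} The map
$$z\longmapsto\kappa(z)=\frac1{2Kh^2}\,\frac z{1-z}$$
sends the open unit disc onto $\mathcal S$. Let $z_0=Kh^2$, which we may assume to be at most $1/2$. Then $|\kappa(z)|\le1$ for $|z|\le z_0$. The value $\kappa_*=\Lambda h^{-2}$ of Lemma \ref{damped} is attained at
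$$z_*=\frac{2K\Lambda}{2K\Lambda+1}\in\Big[\frac23,1\Big),$$
which does not depend on $h$. We apply Hadamard's three-circles theorem to $R(\kappa(z))$, letting the outer radius tend to $1$. With \eqref{big} and \eqref{small}, this gives
\begin{equation}\label{three}
|R(\kappa_*)|_Y\le C\varepsilon^{\vartheta}D^{1-\vartheta},\qquad\vartheta=\frac{\log z_*}{\log z_0}\in(0,1),\qquad\frac1\vartheta\le C|\log h|.
\end{equation}

\emph{Step 3: conclusion.} Apply Lemma \ref{damped} to $q=q_{\kappa_*}$. By \eqref{chi} and \eqref{res},
$$|q(0)-q_0|_2+E_0\le3e^{2/h}|R(\kappa_*)|_Y.$$
By \eqref{chi}, \eqref{t1} and \eqref{big}, we have $|q|_{L^2(Q^h)}\le Ch^{-1}e^{2/h}D$. For small $h_0$, the second term on the right of \eqref{dampedobs} therefore contributes at most $D/4$. With \eqref{three}, we get
$$D\le e^{C/h}\varepsilon^\vartheta D^{1-\vartheta}+\frac D4+Ch|\pi_0|_2.$$
Since $x^\vartheta y^{1-\vartheta}\le x+y$ for $x,y\ge0$, the first term on the right is at most $(4e^{C/h})^{1/\vartheta}\varepsilon+D/4$. The bound on $1/\vartheta$ now gives \eqref{concl}.
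\end{proof}

\subsection{The stochastic system under (H1)}
We now use the noise to produce the family of solutions required in Proposition \ref{continuation}. Enlarging $K$ in (H1), we may assume that $|a_1|\le K$ and $|B|\le K$.

\begin{prop}\label{local}
Assume {\upshape(H1)}. Let $t_0\in[T_0,T)$, and let $h$ and $\tau$ satisfy \eqref{range} and $\tau\le\min\{\delta,T-t_0\}$. Every solution of \eqref{adj} satisfies
\begin{equation}\label{localineq}
\|\phi(t_0)\|\le e^{C|\log h|/h}\Big(\cE+e^{-\tau/h^2}\|\phi(t_0+\tau)\|\Big)+Ch\|\psi(t_0)\|,
\end{equation}
with $C$ independent of $t_0$, $h$, $\tau$ and the solution.
\end{prop}

\begin{proof}
Write $\E_0=\E[\,\cdot\,|\cF_{t_0}]$. Fix $\kappa\in\mathbb{C}$ with $|\kappa|\le1$, put $k=-\kappa/\sigma$, and let $Z$ solve
$$dZ=kZ\,dW(t)\ \text{ on }[t_0,t_0+\tau],\qquad Z(t_0)=1.$$
Since $|k|\le K$ and $\tau\le1$, Doob's inequality gives
\begin{equation}\label{doob}
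\E_0\sup_{[t_0,t_0+\tau]}|Z|^2\le4e^{K^2}.
\end{equation}
As $ka_2=-\kappa b$, It\^o's product rule gives, in the weak sense,
\begin{align*}
d(Z\phi)+\Delta(Z\phi)\,dt&=Z\Big[-a_1\phi+\nabla\cdot(\phi B)+\sum_i\alpha_i\one_{\cO_{i,d}}\psi^i+g+(k-a_2)\Phi\Big]dt\\
&\quad+Z(\Phi+k\phi)\,dW(t),\\
d(Z\psi^i)-\Delta(Z\psi^i)\,dt&=Z\big[a_1\psi^i+B\cdot\nabla\psi^i-\kappa b\,\psi^i+\beta_i^{-1}\one_{\cO_i}\phi\big]dt\\
&\quad+Z(a_2+k)\psi^i\,dW(t).
\end{align*}
Test these equations against an element of $H_0^1(G)$. By \eqref{doob} and the Cauchy-Schwarz inequality, the square roots of the quadratic variations of the stochastic integrals are integrable. These integrals are therefore martingales, and they vanish under $\E_0$.

The processes $Z\phi$ and $Z\psi^i$ are integrable random elements of the separable Banach space $C([t_0,t_0+\tau];L^2(G))\cap L^2(t_0,t_0+\tau;H^1_0(G))$. Taking conditional expectations in this space, we define
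$$q(s)=\E_0\big[(Z\phi)(t_0+s)\big],\qquad\pi^i(s)=\E_0\big[(Z\psi^i)(t_0+s)\big],\qquad0\le s\le\tau.$$
By (H1)(ii) and $\tau\le\delta$, the coefficients $a_1$, $B$ and $b$ can be taken out of $\E_0$. We do this for a countable dense set of test functions and times. It follows that, for almost every $\omega$, the functions $q$ and $\pi^i$ belong to $X$, that $\pi^i$ solves \eqref{pi} with $\pi_0=\psi(t_0)$, and that
$$q(0)=\phi(t_0),\qquad\cP q-\cG_\kappa(q,\psi(t_0))=\E_0\big[Z\big(g+(k-a_2)\Phi\big)\big](t_0+\cdot).$$
Here $\cP$ and $\cG_\kappa$ are formed with the coefficients $(a_1,B,b)(\omega,t_0+\cdot,\cdot)$, which satisfy \eqref{bounds}. By \eqref{doob} and the conditional Cauchy-Schwarz inequality, \eqref{hyp} holds almost surely with
$$\varepsilon^2=C\,\E_0\Big[\int_{t_0}^{t_0+\tau}\big(|\one_\cO\phi|_2^2+|\Phi|_2^2+|g|_2^2\big)dt+e^{-2\tau/h^2}|\phi(t_0+\tau)|_2^2\Big].$$

Neither $\varepsilon$ nor the initial data depend on $\kappa$. Let $\kappa$ run through a countable dense subset of the closed unit disc, and discard the corresponding null sets. Proposition \ref{continuation} gives
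$$|\phi(t_0)|_2\le e^{C|\log h|/h}\varepsilon+Ch|\psi(t_0)|_2\qquad\mathbb{P}\text{-a.s.},$$
with a deterministic constant $C$. Taking norms in $L^2(\Omega)$ proves \eqref{localineq}.
\end{proof}

\subsection{The stochastic system under (H2)}
We call $\eta\in C^4(\overline G)$ a \emph{weight for} an open set $U\subset G$ if $\eta>0$ in $G$, $\eta=0$ on $\Gamma$, and all critical points of $\eta$ in $\overline G$ lie in $U$. Every nonempty open subset of $G$ has a weight \cite{FI}. For $\lambda,\mu>1$, put
$$\varphi_\eta=\frac{e^{\mu\eta}}{t(T-t)},\qquad\theta_\eta=\exp\Big(\lambda\,\frac{e^{\mu\eta}-e^{2\mu|\eta|_\infty}}{t(T-t)}\Big),\qquad
I_\eta(z)=\E\int_Q\theta_\eta^2\big(\lambda^3\varphi_\eta^3z^2+\lambda\varphi_\eta|\nabla z|^2\big).$$
The following estimates are \cite[Theorems 2.2 and 3.3]{BBEM}; see also \cite[Lemmas 3.2 and 3.3]{OBEM}.

\begin{lm}\label{stoch}
Let $\eta$ be a weight for $U$. For every sufficiently large $\mu$, there are $C$ and $\lambda_1$ with the following property. If $\lambda\ge\lambda_1$ and $z\in\mathcal V$ satisfies, with either sign,
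$$dz\pm\Delta z\,dt=(F_0+\nabla\cdot F)\,dt+F_2\,dW(t),$$
where $F_0$, $F$ and $F_2$ are adapted and square integrable, then
$$I_\eta(z)\le C\,\E\int_Q\theta_\eta^2\Big[\one_U\lambda^3\varphi_\eta^3z^2+F_0^2+\lambda^2\varphi_\eta^2\big(|F|^2+F_2^2\big)\Big].$$
\end{lm}

\begin{prop}\label{rank}
Assume {\upshape(H2)}. There is $C>0$ such that every solution of \eqref{adj} satisfies
\begin{equation}\label{rankineq}
\int_0^Te^{-\frac{C}{t(T-t)}}\|\phi(t)\|^2\,dt\le C\cE^2.
\end{equation}
\end{prop}

\begin{proof}
Let $f=\sum_i\alpha_i\one_{\cO_{i,d}}\psi^i$ and $f_j=\sum_ic^j_i\alpha_i\psi^i$. The function $\mathbf c$ takes finitely many values, so (H2) gives
$$f=f_j\ \text{ on }U_j,\qquad|f|\le C\sum_j|f_j|\ \text{ a.e.\ on }G.$$
Moreover, with bounded functions $s_j$,
$$df_j-\Delta f_j\,dt=(a_1f_j+B\cdot\nabla f_j+s_j\phi)\,dt+a_2f_j\,dW(t).$$

Let $\cO_*$ be the component of $\cO$ that contains the $U_j$. Choose balls $U_0\Subset\cO_*$ and $U_j'\Subset U_j$, and a weight $\eta$ for $U_0$. Since $\cO_*$ is connected, there are smooth diffeomorphisms $\Psi_j$ of $\mathbb{R}^N$ that equal the identity outside a compact set $\mathcal C\subset\cO_*$ and satisfy $\Psi_j(U_0)\subset U_j'$. To obtain them, contract $U_0$ towards its centre and then move the centre along a path. The function $\eta_j=\eta\circ\Psi_j^{-1}$ is a weight for $U_j'$, and $\theta_{\eta_j}=\theta_\eta$ outside $\mathcal C$. Fix $\mu$ large enough for all these weights. In the rest of the proof $\lambda$ is large, $C$ is independent of $\lambda$, and $C_\lambda$ may depend on it.

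Take $\xi\in C^\infty(\overline G;[0,1])$ with $\xi=0$ on $\mathcal C$ and $\xi=1$ outside a compact subset of $\cO$. Then $z=\xi\phi$ satisfies the equation of Lemma \ref{stoch} with the plus sign and
$$F_0=-a_1z+\xi(f+g-a_2\Phi)-\phi\,(B\cdot\nabla\xi+\Delta\xi),\qquad F=zB+2\phi\nabla\xi,\qquad F_2=\xi\Phi.$$
We apply that lemma with $U=\cO$, absorb the terms in $z$, and use $\theta_\eta\xi|f|\le C\sum_j\theta_{\eta_j}|f_j|$. This gives
\begin{equation}\label{r1}
I_\eta(z)\le C_\lambda\cE^2+C\lambda^{-3}\sum_jI_{\eta_j}(f_j).
\end{equation}

Next, choose $\zeta_j\in C_c^\infty(U_j;[0,1])$ equal to $1$ on $U_j'$, and put $\varpi_j=\lambda^3\zeta_j\theta_{\eta_j}^2\varphi_{\eta_j}^3$. Note that $\theta_{\eta_j}^2\phi^2\le\theta_\eta^2z^2+\one_\cO\phi^2$. Lemma \ref{stoch}, applied to $f_j$ with the weight $\eta_j$, gives after absorption of the lower-order terms
\begin{equation}\label{r2}
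I_{\eta_j}(f_j)\le C\,\E\int_Q\varpi_jf_j^2+C\lambda^{-3}I_\eta(z)+C\cE^2.
\end{equation}
The function $\varpi_j$ vanishes at $t=0$ and $t=T$, and $f=f_j$ on its support. It\^o's formula for $\int_G\varpi_jf_j\phi\,dx$ and integration by parts give
$$\E\int_Q\varpi_jf_j^2=\E\int_Q\Big[(\Delta\varpi_j+B\cdot\nabla\varpi_j-\partial_t\varpi_j)f_j\phi+2\phi\,\nabla\varpi_j\cdot\nabla f_j-\varpi_js_j\phi^2-\varpi_jf_jg\Big].$$
The function $\varpi_j$ and the derivatives of it that appear here are bounded by $C_\lambda\theta_{\eta_j}\one_\cO$. The right-hand side is therefore at most $C_\lambda\cE\big(I_{\eta_j}(f_j)^{1/2}+\cE\big)$. By Young's inequality, \eqref{r2} becomes
$$I_{\eta_j}(f_j)\le C\lambda^{-3}I_\eta(z)+C_\lambda\cE^2.$$
We insert this in \eqref{r1} and fix $\lambda$ large, obtaining $I_\eta(z)\le C_\lambda\cE^2$. Since $\phi^2\le z^2+\one_\cO\phi^2$, estimate \eqref{rankineq} follows.
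\end{proof}

\section{Null controllability result}\label{s4}

The estimates of Section \ref{s3} lead to an observability inequality for \eqref{adj}.

\begin{prop}\label{obs}
In each of the cases {\upshape(a)}, {\upshape(b)}, {\upshape(c)} of Theorem \ref{main}, there are $C_*,C>0$ such that, with $\rho$ given by \eqref{rho}, every solution of \eqref{adj} satisfies
\begin{equation}\label{obsineq}
\|\phi(0)\|^2+\sum_{i=1}^m\E\int_Q\rho^{-2}|\psi^i|^2\,dx\,dt\le C\cE^2.
\end{equation}
\end{prop}

\begin{proof}
\emph{Cases (a) and (b).} In both cases $T_0\Theta\le c_0$. For $t\in[T_0,T)$, Lemma \ref{energy} thus gives
$$V(t)\le C\Big(\sup_{T_0\le s\le t}\|\phi(s)\|+\cE\Big),\qquad\sup_{0\le s\le t}\|\psi(s)\|\le CV(t).$$
Apply Proposition \ref{local} at every $t_0\in[T_0,t]$, with the same $h$ and $\tau$. The last term of \eqref{localineq} contributes at most $ChV(t)$, which is absorbed when $h$ is small. Hence there are $C_1\ge1$ and $h_*>0$ such that
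\begin{equation}\label{iter}
V(t)\le e^{C_1|\log h|/h}\Big(\cE+e^{-\tau/h^2}V(t+\tau)\Big)
\end{equation}
whenever $T_0\le t<T$, $\ 0<h\le\tau\le\min\{\tau_0,\delta,T-t\}$ and $h\le h_*$.

We use \eqref{iter} along the sequences
$$t_n=T-2^{-n},\qquad\tau_n=t_{n+1}-t_n=2^{-n-1},\qquad h_n=\frac{2^{-n}}{8C_1n},\qquad l_n=8C_1^2n^22^n.$$
There is $n_0$ such that, for $n\ge n_0$, the triple $(t_n,\tau_n,h_n)$ is admissible in \eqref{iter}, $|\log h_n|\le n$ and $l_{n+1}\le3l_n$. For such $n$,
$$\frac{C_1|\log h_n|}{h_n}\le l_n,\qquad\frac{\tau_n}{h_n^2}=4l_n.$$
The numbers $x_n=e^{-l_n}V(t_n)$ therefore satisfy
$$x_n\le\cE+e^{-4l_n+l_{n+1}}x_{n+1}\le\cE+\tfrac12x_{n+1},\qquad n\ge n_0.$$
They are bounded by $V(T)<\infty$, so $\sup_{n\ge n_0}x_n\le2\cE$. In other words, $V(t_n)\le2e^{l_n}\cE$ for $n\ge n_0$.

If $t\in[t_{n-1},t_n]$ with $n>n_0$, then $2^n\le2/(T-t)$, and hence
$$l_n\le\frac{C_*}{T-t}\log^2\Big(e+\frac1{T-t}\Big)$$
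for a suitable $C_*$. Since $V$ is nondecreasing, $V(t)\le C\rho(t)\cE$ on $[0,T)$. Together with \eqref{en1}, this proves \eqref{obsineq}.

\emph{Case (c).} Let $t_*=\min\{T/2,c_0/\Theta\}$. By \eqref{en2}, $V(t_*/2)\le2C_0(\|\phi(s)\|+\cE)$ for all $s\in[t_*/2,t_*]$. Averaging in $s$ and using \eqref{rankineq}, we get $V(t_*/2)\le C\cE$. A second use of \eqref{rankineq} then gives
$$\int_0^t\|\phi(s)\|^2ds\le Ce^{C/(T-t)}\cE^2,\qquad0\le t<T.$$
Again \eqref{obsineq} follows from \eqref{en1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Given $(\phi_T,w)$, let $\widetilde\psi^i$ and $(\phi,\Phi)$ be as in \eqref{cascade}. Define the linear maps
\begin{align*}
\mathcal T(\phi_T,w)&=\Big((\phi|_\cO,\Phi),\ \big(\phi|_{\cO_i}-w_i\big)_{1\le i\le m}\Big)\in\cU\times\cH,\\
\mathcal L(\phi_T,w)&=\E\langle y_0,\phi(0)\rangle_{L^2(G)}+\sum_i\alpha_i\langle y_{i,d},\widetilde\psi^i\rangle_{\cH_{i,d}}.
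\end{align*}
Put
$$\psi^i=\beta_i^{-1}L_i(\phi|_{\cO_i}),\qquad g=\sum_i\alpha_i\one_{\cO_{i,d}}(\widetilde\psi^i-\psi^i).$$
Then $(\phi,\Phi,\psi)$ solves \eqref{adj}. Since $\widetilde\psi^i-\psi^i=\beta_i^{-1}L_i(w_i-\phi|_{\cO_i})$, we have
$$\cE+\sum_i|\widetilde\psi^i-\psi^i|_{L^2_\cF(0,T;L^2(G))}\le C|\mathcal T(\phi_T,w)|_{\cU\times\cH}.$$
Proposition \ref{obs} and the bound $\rho\ge1$ now yield
$$|\mathcal L(\phi_T,w)|\le C\Big(\|y_0\|+\sum_i|\rho\,y_{i,d}|_{\cH_{i,d}}\Big)|\mathcal T(\phi_T,w)|_{\cU\times\cH}.$$
Thus $\mathcal T(\phi_T,w)\mapsto-\mathcal L(\phi_T,w)$ is a well-defined bounded linear functional on the range of $\mathcal T$. By the Hahn-Banach and Riesz theorems, it is represented by a pair $(\widehat u,v^\star)\in\cU\times\cH$ that satisfies \eqref{cost}. This representation is exactly \eqref{dual}. By Lemma \ref{charac}, $v^\star$ is a Nash equilibrium associated with $\widehat u$, and \eqref{null} holds.

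Finally, suppose that $\Theta$ is small or that the $\cO_{i,d}$ coincide. By Proposition \ref{unique}, the equilibrium is unique and $y(T)$ is a continuous affine function of $u$. The leaders that achieve \eqref{null} form a nonempty closed affine subspace of $\cU$, on which $J$ has a unique minimizer. Its norm is at most that of the leaders constructed above, and Proposition \ref{unique} bounds the corresponding equilibrium. So \eqref{cost} holds for the minimizer as well.
\end{proof}

\section{Additional comments and some open problems}\label{s5}

Under (H1), the followers' adjoint states are never estimated from the equation on $\cO$. The noise and the leader $u_2$ allow us to damp them instead, which is why the positions of the sets play no role. We close with the limits of this argument.

\begin{itemize}
\item The lower bound on $b$ is used in \eqref{d3}. When $a_2=0$, Theorem \ref{main} gives only case (c). We do not know whether it would suffice for the noise to act on an arbitrary nonempty open set.

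\item The delay in (H1)(ii) is used once, to take the coefficients out of the conditional expectation in Proposition \ref{local}. Our constants degenerate as $\delta\to0$. We have not proved cases (a) and (b) for coefficients that are merely adapted.

\item The logarithm in \eqref{rho} comes from the exponent $\vartheta$ in \eqref{three}. We do not know whether the weight $e^{C/(T-t)}$ is admissible under (H1).

\item The leader $u_2$ pays for the term $(k-a_2)\Phi$ in the proof of Proposition \ref{local}. It cannot be dropped in general, even without followers: Huang and Liu \cite{HL} construct a deterministic, smooth, nonnegative $a_2$ for which one localized drift control does not give null controllability.

\item A term $B_2\cdot\nabla y$ in the diffusion would add a first-order term of size $|\kappa|$ to \eqref{pi}, and the proof of \eqref{t2} would no longer apply throughout $\mathcal S$. In Lemma \ref{stoch}, it would place $\lambda^2\varphi_\eta^2|B_2\cdot\nabla z|^2$ on the right, against only $\lambda\varphi_\eta|\nabla z|^2$ on the left. We do not see how to absorb this term, either here or in the proof of \cite[Lemma 3.4]{OBEM}, and we make no claim for $B_2\neq0$.
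\end{itemize}

\end{document}
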